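# A Theory of When a Network Can Pretrain Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining is usually credited with importing information from other data. We ask whether it can help when there is no other data. We take the pretraining–fine-tuning pipeline for diagonal linear networks of Anguita et al. (2026) and train both stages to zero loss on the same dataset. Learning an $s$-sparse teacher in dimension $D\gg s$ from scratch takes $2s\log(D/s)$ Gaussian samples, and no symmetric convex regularizer needs fewer. We prove that self-pretraining breaks this barrier, and we determine for which initializations, up to the boundary of an explicit region. It does so if and only if the teacher's nonzero coefficients vary in magnitude. For Gaussian coefficients it saves at least 13% of the samples. The largest possible saving over all teachers is an explicit constant, about 25.4%. Any saving requires an intermediate pretraining scale, a strongly imbalanced initialization and a nonzero readout.

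## 1 Introduction

Anguita et al. (2026) describe how three initialization parameters shape pretraining and fine-tuning (PT+FT) in diagonal linear networks: the absolute scale $c_{PT}$, the relative scale $\lambda_{PT}$ and the readout scale $\gamma_{FT}$. In their theory, pretraining helps because a second dataset reveals which coordinates matter.

There is a natural control experiment: remove the second dataset. Train to zero loss, reset the readout as they do, and train to zero loss again on the same examples. Can this beat the best network trained from scratch?

One might expect not. The second stage sees nothing new, and each stage solves a convex interpolation problem. Moreover, a minimum-$\ell_1$ interpolant remains optimal when the penalty on its support is lowered uniformly. The existing error formula cannot settle the matter, because it treats the fine-tuning penalty as independent of the fine-tuning inputs. Here the penalty is a function of those inputs.

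**Specific Contributions.**

- We derive a rigorous phase diagram for self-pretraining below the $\ell_1$ threshold. It covers all scalings of $(c_{PT},\lambda_{PT},\gamma_{FT})$ and leaves only the phase boundary undecided (Theorem 4.2).
- We show that self-pretraining beats every symmetric convex regularizer exactly when the teacher's magnitudes are not asymptotically constant (Corollary 5.1).
- We compute the largest possible saving (Theorem 5.2).
- We show that at fixed initialization, adding noiseless samples can turn vanishing error into constant error (Corollary 5.3).

## 2 Related Work

**Implicit Bias of Diagonal Linear Networks.** Gradient flow selects an interpolant that moves from minimum $\ell_2$ norm to minimum $\ell_1$ norm as the initialization shrinks (Woodworth et al., 2020; Azulay et al., 2021). The network thereby inherits the recovery guarantees of $\ell_1$ minimization (Chou et al., 2021). Our guarantees hold where $\ell_1$ minimization fails.

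**Theories of Fine-Tuning.** The reset rule and the resulting penalty are due to Lippl and Lindsey (2024) and Anguita et al. (2026). Declèves et al. (2026) prove sample savings for fine-tuning from a predictor that is independent of the design. Kaushik et al. (2024) give exact asymptotics for reweighted least squares with a fresh batch at each step. These analyses do not cover reuse of a single dataset.

**Self-Pretraining and Resets.** Pretraining on the downstream data alone helps empirically, usually with a self-supervised loss (Krishna et al., 2023; Amos et al., 2024; Coser et al., 2026). Resetting late layers and retraining on the same labels also helps (Zhou et al., 2022), and is the closer analogue of our setting.

**Recovery Below the $\ell_1$ Threshold.** The threshold $2s\log(D/s)$ is due to Donoho and Tanner (2009). Celentano and Montanari (2022) prove barriers for general convex penalties, and Proposition 4.1 is an elementary statement of that kind.

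Explicit reweighting (Candès et al., 2008) can pass the threshold. The closest result to ours is by Khajehnejad et al. (2011). They select the largest entries of an $\ell_1$ solution, reweight, and prove a strict but non-sharp gain for a class of continuous amplitude laws. Takeuchi (2024) obtains sharp thresholds for Bayesian message passing at sublinear sparsity. We do not claim to outperform such purpose-built algorithms. Our subject is what unregularized training to zero loss achieves, and for this we prove matching upper and lower bounds.

## 3 Theoretical Setup

### 3.1 Network Architecture

The network computes $x\mapsto\beta^\top x$ with $\beta=v^+\circ w^+-v^-\circ w^-\in\mathbb R^D$. The data are $X\in\mathbb R^{N\times D}$, with columns $x_d$, and $y\in\mathbb R^N$.

### 3.2 Network Training

A stage starts from $w^\pm=w_0$, $v^\pm=v_0$ and runs gradient flow on $\frac14|X\beta-y|_2^2$. Let $\dot\mu=y-X\beta$, $\mu(0)=0$ and $u=X^\top\mu$. Differentiation shows that, coordinatewise,
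$$w^\pm=w_0\cosh\tfrac u2\pm v_0\sinh\tfrac u2,\qquad v^\pm=v_0\cosh\tfrac u2\pm w_0\sinh\tfrac u2 .$$
Hence $\beta=c\sinh u$ with $c=w_0^2+v_0^2$, and $\mu$ performs gradient ascent on $y^\top\mu-\sum_dc_d\cosh(x_d^\top\mu)$. If $c>0$ and $X$ has full row rank, $\mu$ converges to the unique maximizer. This gives the known implicit bias
$$\hat\beta=\arg\min_{X\beta=y}\sum_dq(\beta_d;c_d),\qquad q(z;c)=\int_0^{|z|}\operatorname{arcsinh}(t/c)\,dt. \tag{1}$$

Pretraining uses $w_0^2=c_{PT}(1+\lambda_{PT})/2$ and $v_0^2=c_{PT}(1-\lambda_{PT})/2$, with $c_{PT}>0$ and $\lambda_{PT}\in[-1,1]$. Fine-tuning starts from $w_0=w^+_{PT}+w^-_{PT}$ and $v_0=\gamma_{FT}$. Writing $\hat\beta_{PT}=c_{PT}\sinh u$, its scales are
$$c_{FT,d}=(1+\lambda_{PT})\,c_{PT}\,(1+\cosh u_d)+\gamma_{FT}^2. \tag{2}$$
We exclude the case $\lambda_{PT}=-1$, $\gamma_{FT}=0$, in which fine-tuning does not move. **Self-pretraining** means that both stages use the same $(X,y)$.

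### 3.3 Data Generative Model

The entries of $X$ are i.i.d. $\mathcal N(0,1/N)$, and $y=X\beta^*$. The teacher $\beta^*$ is deterministic, with support $S$ of size $s$. Random teachers independent of $X$ are covered by conditioning. Put $\rho=s/D$ and $L=\log(1/\rho)$. We take
$$s\to\infty,\qquad\rho\to0,\qquad \frac{N}{2sL}\to n\in(0,1).$$
The $\ell_1$ threshold is $n=1$. The density $\rho$ may tend to zero arbitrarily slowly.

We assume that the empirical law of $(|\beta_i^*|)_{i\in S}$ converges, weakly and in second moment, to the law of a square-integrable $B>0$. The error is $\mathcal E=|\hat\beta-\beta^*|_2^2/s$. A method **succeeds** if $\mathcal E\to0$ in probability. It **fails** if $\mathbb P(\mathcal E\ge\delta)\to1$ for some $\delta>0$.

We describe a deterministic sequence of initializations by exponents:
$$c_{PT}=\rho^{p_s},\qquad(1+\lambda_{PT})\,c_{PT}=\rho^{a_s},\qquad\gamma_{FT}^2=\rho^{b_s}.$$
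We assume that they converge to $p,a,b\in[-\infty,\infty]$, which can always be arranged by passing to a subsequence. Note that $a\ge p$. For teachers of amplitude $\rho^{-1/2}$, as in Anguita et al., every exponent is lowered by $1/2$.

## 4 Theoretical Characterization of Self-Pretraining

### 4.1 The Barrier for a Single Stage

**Proposition 4.1.** *There is $\delta>0$ such that, with probability tending to one, all of the following have $\mathcal E\ge\delta$:*

1. *every point on the pretraining trajectory, for every $c_{PT}$ and $\lambda_{PT}$;*
2. *every minimizer of $R(\beta)$ subject to $X\beta=y$, and of $R(\beta)+|X\beta-y|_2^2$, for every convex $R:\mathbb R^D\to\mathbb R$ that is invariant under signed permutations and minimized only at $0$.*

*Proof.* See Appendix A.2. ∎

### 4.2 The Phase Diagram for Two Stages

For $k>1$ define
$$G(k)=\inf_{0<\theta<1}\Big(\frac{k-1+\theta^2}{\theta}\Big)^2=\begin{cases}4(k-1),&k\le2,\\ k^2,&k\ge2.\end{cases} \tag{3}$$
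Thus $4(k-1)\le G(k)\le k^2$. For $1<p<\infty$ define the random variables
$$\zeta=p\min(B/t,1),\qquad W=\min(a-\zeta,\;b),$$
where $t>0$ is the unique solution of
$$\mathbb E\zeta^2=nG(p). \tag{4}$$
It exists and is unique because $0<nG(p)<p^2$.

**Theorem 4.2 (Phase diagram).** *Self-pretraining fails unless*
$$1<p<2,\qquad b>1,\qquad 0<a-p<b<a<\infty. \tag{5}$$
*Within this window, it succeeds if*
$$\mathbb EW^2<nG(b)\qquad\text{and}\qquad\mathbb E(W+\zeta)^2<nG(a), \tag{6}$$
*and it fails if either inequality is strictly reversed.*

*Proof.* We show that the pretraining dual vector is close to a fixed combination of the active columns, which controls its dependence on the inactive columns. An approximate dual certificate then gives success, and a count of inactive columns gives failure. The full argument is in Appendix B. ∎

Informally, $W$ is the $\ell_1$ weight that fine-tuning assigns to an active coordinate of magnitude $B$. Each of the two terms in (2) gives the inactive coordinates a way to fit the data, and each inequality in (6) closes off one of them.

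If a single term dominates on the whole support, then $W=b$ or $W+\zeta=a$, and (6) would require $n>1$. The gain comes from dividing the support. The pretrained term carries the large coefficients and the readout term carries the small ones.

## 5 Understanding When Self-Pretraining Helps

### 5.1 All Three Initialization Parameters Are Needed

The window (5) constrains each parameter.

- **The absolute scale must be intermediate.** We need $\rho^2\ll c_{PT}\ll\rho$. Infinitesimal initialization gains nothing.
- **The relative scale must approach $-1$.** We need $1+\lambda_{PT}$ to be a positive power of $\rho$. Balanced pretraining gains nothing.
- **The readout must be nonzero.** We need $(1+\lambda_{PT})c_{PT}\ll\gamma_{FT}^2\ll1+\lambda_{PT}$.

Throughout the window, $c_{FT,i}\to0$ on all but $o(s)$ active coordinates. The local indices of Anguita et al. therefore tend there to $\ell\text{-order}=1$ and $\mathrm{PD}=0$, the values of their rich, pretraining-independent regime. Yet pretraining decides between success and failure. It acts through the weights $\log(1/c_{FT,d})$, which those limiting values do not record.

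### 5.2 The Teacher Determines the Size of the Gain

**Which Teachers Benefit?**

**Corollary 5.1.** *If $B$ is constant, every initialization fails at every $n<1$. Otherwise there is $n_0<1$ such that for every $n\in(n_0,1)$ some initialization succeeds. For Gaussian coefficients, some initialization succeeds at $n=0.87$.*

*Proof.* See Appendix C.1. ∎

**How Much Can Be Saved?** For $\sigma\in[0,1]$ let $K(\sigma)=\sqrt{2/(1+\sigma)}+\sigma-1$, and define
$$\frac1{n_\dagger}=\max_{0\le\sigma\le1}\Big[1-\sigma^2+\frac{\sigma^2}{K(\sigma)^2}\Big].$$
Numerically $n_\dagger\approx0.746$, attained near $\sigma=0.56$.

**Theorem 5.2 (Largest saving).** *If $n<n_\dagger$, self-pretraining fails for every law of $B$ and every initialization. For every $n\in(n_\dagger,1)$, it succeeds for some two-valued $B$ and some initialization.*

*Proof.* See Appendix C.2. ∎

**Do More Samples Always Help?**

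**Corollary 5.3.** *Let $B$ equal $1$ or $0.01$ with equal probability, and let $(p,a,b)=(\frac54,\frac94,\frac85)$. Self-pretraining succeeds at $n=0.78$ and fails at $n=0.9$.*

*Proof.* Condition (5) holds, and $G(p)=1$, $G(b)=2.4$, $G(a)=5.0625$.

At $n=0.78$, (4) gives $\zeta\approx1.249$ or $0.0125$. Then $\mathbb EW^2<1.79<nG(b)$ and $\mathbb E(W+\zeta)^2<3.84<nG(a)$.

At $n=0.9$, (4) gives $\zeta=1.25$ or $\sqrt{0.2375}$. Then $\mathbb E(W+\zeta)^2>4.70>nG(a)$. ∎

## 6 Conclusion

In diagonal linear networks, pretraining can lower sample complexity without supplying any new information. Two rounds of unregularized training, separated by a readout reset, recover teachers that no symmetric convex penalty recovers from the same data. The effect uses all three initialization parameters and saves at most a fraction $1-n_\dagger$ of the samples.

The results concern noiseless, isotropic Gaussian data. They establish vanishing error rather than exact recovery, and convergence may be slow because the large parameter is $\log(D/s)$. Fixed density, label noise and nonlinear networks remain open.

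## References

- Amos, Berant, Gupta (2024). Never train from scratch. ICLR.
- Anguita, Locatello, Saxe, Mondelli, Mancini, Lippl, Dominé (2026). A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.
- Anthony, Shawe-Taylor (1993). A result of Vapnik with applications. Discrete Appl. Math.
- Azulay et al. (2021). On the implicit bias of initialization shape. ICML.
- Candès, Plan (2011). A probabilistic and RIPless theory of compressed sensing. IEEE Trans. Inf. Theory.
- Candès, Wakin, Boyd (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. J. Fourier Anal. Appl.
- Celentano, Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist.
- Chou, Maly, Rauhut (2021). More is less: inducing sparsity via overparameterization. arXiv:2112.11027.
- Coser, Zollo, Soda, Orvieto (2026). Towards understanding self-pretraining for sequence classification. arXiv:2605.21070.
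- Declèves, Boursier, Flammarion (2026). Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.
- Donoho, Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc.
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar.
- Kaushik, Romberg, Muthukumar (2024). Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769.
- Khajehnejad, Xu, Avestimehr, Hassibi (2011). Improving the thresholds of sparse recovery. arXiv:1111.1396.
- Krishna, Garg, Bigham, Lipton (2023). Downstream datasets make surprisingly good pretraining corpora. ACL.
- Lippl, Lindsey (2024). Inductive biases of multi-task learning and finetuning. NeurIPS.
- Takeuchi (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.
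- Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. COLT.
- Zhou, Vani, Larochelle, Courville (2022). Fortuitous forgetting in connectionist networks. ICLR.

## Appendix A: The Gaussian Design

For vectors of any length we use the normalization
$$\langle u,v\rangle=u^\top v/s,\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\textstyle\sum_d|u_d|/s.$$
Single bars denote unnormalized norms. Asymptotic statements hold with probability tending to one, and "most" means all but $o(s)$.

By symmetry we may take $S=\{1,\dots,s\}$ and $0<\beta_1^*\le\dots\le\beta_s^*$. Identify $\mathbb R^s$ with the step functions on $s$ equal intervals in $H=L^2(0,1)$, and identify $B$ with its quantile function. Then $\beta_S^*\to B$ in $H$.

Let $\Pi$ be the orthogonal projection onto these step functions, and define $T=X_S\Pi:H\to\mathbb R^N$. For $\nu\in\mathbb R^N$ put
$$r(\nu)=\|\nu\|\sqrt{2sL/N}=(n^{-1/2}+o(1))\|\nu\|.$$
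If $\nu$ is independent of $x_d$, then given $\nu$ we have $x_d^\top\nu\sim\mathcal N(0,r(\nu)^2/2L)$. For a standard normal $g$ we use
$$\mathbb P(|g|>\sqrt{2L})=o(\rho),\qquad\mathbb E(|g|-\sqrt{2L})_+^2\le\rho. \tag{7}$$

### A.1 Uniform Estimates

**Lemma A.1.** *The following hold uniformly in the vectors concerned.*

*(a) The singular values of $X_S$ are $1+o(1)$, and $\|X^\top\nu\|^2\ge\frac D{2N}\|\nu\|^2$.*

*(b) If $\|\nu\|\to0$ and $\epsilon>0$ is fixed, only $o(s)$ columns have $|x_d^\top\nu|>\epsilon$.*

*(c) If $Xh=0$, then $\|h\|\le2n^{-1/2}\|h_{S^c}\|_1$.*

*(d) For fixed $\theta\in(0,1)$ and every $\nu$, at least $s\,e^{L(1-\theta^2-o(1))}$ columns have $x_d^\top\nu\ge\theta\,r(\nu)$.*

*Proof.* The singular values of a standard Gaussian $M\times m$ matrix, $M\ge m$, lie within $\sqrt m+\tau$ of $\sqrt M$ with probability at least $1-2e^{-\tau^2/2}$. Since $s\ll N\ll D$, this gives (a).

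A union bound over the $\binom Ds\le e^{s(L+1)}$ sets of $s$ columns shows that all these submatrices of $X$ have operator norm at most a constant $C$. If $m$ columns have $|x_d^\top\nu|>\epsilon$, then $\min(m,s)\epsilon^2\le C^2s\|\nu\|^2$. This gives (b).

For (c), let $\mathcal A=\{h:|h|_2=1,\ |h_{S^c}|_1\le\frac12\sqrt{ns}\}$. Split each inactive coordinate of a standard Gaussian vector at level $\sqrt{2L}$. By (7), the Gaussian width of $\mathcal A$ is at most
$$\sqrt s+\tfrac12\sqrt{2nsL}+\sqrt s=(\tfrac12+o(1))\sqrt N.$$
By Gordon's theorem (1988), $\ker X$ misses a closed subset of the sphere of width at most $(1-\epsilon)\sqrt N$ with probability tending to one. This gives (c).

For (d), we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For $D$ i.i.d. samples with empirical law $\mathbb P_D$, and a class of VC dimension at most $v\le D$, the probability that some set $A$ in the class has $\mathbb P(A)-\mathbb P_D(A)>\epsilon\sqrt{\mathbb P(A)}$ is at most $4(2eD/v)^ve^{-D\epsilon^2/4}$.

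For $\nu\ne0$, the half-spaces in (d) all have the same probability $\pi=e^{-L(\theta^2+o(1))}$. Take $v=N+1$ and $\epsilon=\sqrt\pi/2$. Since $v\log(2eD/v)=O(sL^2)=o(D\pi)$, each of them contains at least $D\pi/2$ columns. ∎

By (a), $\|y-TB\|\to0$. Also, for fixed $h\in H$, we have $X_S^\top Th\to h$ and $\|Th\|\to\|h\|$.

### A.2 Proof of Proposition 4.1

Each listed estimator $\beta$ comes with a vector $z=X^\top\nu$ such that
$$|z_d|>|z_i|\ \Longrightarrow\ |\beta_d|\ge|\beta_i|.$$
For the network, take $z=u$. For a regularizer, optimality provides $z\in\partial R(\beta)$ in the row space of $X$. If the implication were violated, a signed permutation of $\beta$ would increase $z^\top\beta$ while preserving $R$, contradicting the subgradient inequality.

If $\nu=0$, then $\beta=0$ and $\mathcal E\to\mathbb EB^2$. Otherwise rescale so that $\|\nu\|=1$. Fix $\theta\in(\sqrt n,1)$ and put $\tau=\theta r(\nu)\to\theta/\sqrt n>1$. By Lemma A.1(d), at least $s$ inactive coordinates have $|z_d|\ge\tau$.

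We have $\|z_S\|\le1+o(1)$ and $B>0$. So there are constants $\kappa,\eta\in(0,1)$ such that at least $\kappa s$ active coordinates have both $|z_i|<\tau$ and $\beta_i^*\ge2\eta$. If all of these have $|\beta_i|\le\eta$, then $\mathcal E\ge\kappa\eta^2$. Otherwise the $s$ inactive coordinates all have $|\beta_d|>\eta$, and $\mathcal E\ge\eta^2$. ∎

## Appendix B: Proof of Theorem 4.2

### B.1 Two Lemmas on a Single Stage

For a stage with scales $c$, put
$$Q(\beta)=\frac1{sL}\sum_dq(\beta_d;c_d),\qquad P(z)=\frac1{sL}\sum_dc_d\big(\cosh(Lz_d)-1\big).$$
These functions are convex conjugates, so $\langle z,\beta\rangle\le Q(\beta)+P(z)$. The solution has the form $\hat\beta=c\sinh(Lz)$ with $z=X^\top\nu$, and it satisfies
$$Q(\hat\beta)+P(z)=\langle z,\hat\beta\rangle=\langle\nu,y\rangle=\langle z_S,\beta^*_S\rangle. \tag{8}$$
In particular $P(z)\le C\|\nu\|$. We also use the elementary bounds
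$$|x|\log\frac{|x|}{ec}\le q(x;c)\le|x|\log\Big(1+\frac{2|x|}c\Big). \tag{9}$$
In both lemmas below, the scales may depend on the data.

**Lemma B.1 (Size of the dual vector).** *Suppose that $c_d\ge c_0=\rho^{m_s}$ for all $d$, with $m_s\to m\in[-\infty,\infty]$.*

*(a) If $m>1$, then $\|\nu\|^2\le(n+o(1))\,G(m_s)$.*

*(b) If $m\le1$, then $\|\nu\|\to0$. Moreover, for fixed $\epsilon\in(0,\frac12]$, most $i\in S$ satisfy $(c_0+\rho^\epsilon)\sinh(L|z_i|)\le\rho^{\epsilon/2}$.*

*Proof.* Fix $\theta\in(0,1)$ and write $r=r(\nu)$. Lemma A.1(d) gives
$$e^{L(1-\theta^2-m_s-o(1))}\big(\cosh(L\theta r)-1\big)\le LP(z)\le CLr.$$
Taking logarithms, either $r\le\theta$ or $(\theta-o(1))\,r\le m_s-1+\theta^2+o(1)$. Optimizing over $\theta$ gives (a), by (3). If $m\le1$, letting $\theta\to0$ gives $\|\nu\|\to0$.

For the last claim, suppose first that $c_0\le\rho^{1/2}$. Most $i\in S$ have $|z_i|\le\epsilon/4$, which suffices.

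Suppose instead that $c_0>\rho^{1/2}$. Lemma A.1(a) gives $P(z)\ge c_0LD\|\nu\|^2/(4N)$, so $\|\nu\|\le C\rho/c_0$. Hence most $i\in S$ have $L|z_i|\le L^2\rho/c_0=o(1)$. For these, the expression in the claim is at most $4L^2\rho^{1/2}\le\rho^{\epsilon/2}$. ∎

The next lemma is an inexact dual certificate, in the spirit of Candès and Plan (2011). We allow it to be infeasible on $o(s)$ coordinates.

**Lemma B.2 (Certificate).** *Suppose that, uniformly in $d$,*
$$c_d\le\sum_{j=1}^J\exp\big(L(|x_d^\top\mu_j|-k_j+o(1))\big).$$
*Here $J$ and the $k_j$ are constants, and the random vectors $\mu_j$ satisfy $\|\mu_j-TZ_j\|\to0$ for deterministic nonnegative $Z_j\in H$. Fix $\epsilon>0$ and a nonnegative $h\in H$ such that, for all $j$,*
$$k_j-3\epsilon>1,\qquad\operatorname{ess\,sup}(h+Z_j)<k_j,\qquad\|h+Z_j\|^2\le nG(k_j-3\epsilon).$$
*Then $Q(\hat\beta)\ge\langle B,h\rangle+\frac\epsilon2\|\hat\beta_{S^c}\|_1-o(1)$.*

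*Proof.* Let $z'=X^\top Th$, and choose $\eta>0$ with $h+Z_j\le k_j-2\eta$ for all $j$.

**Step 1: Bad coordinates.** Call $i\in S$ good if $|z'_i|+|x_i^\top\mu_j|\le k_j-\eta$ for all $j$. Most $i\in S$ are good, because $z'_S\to h$ and $X_S^\top\mu_j\to Z_j$ in $H$.

For $d\notin S$, put $g^\pm_{jd}=x_d^\top T(h\pm Z_j)$. Given $X_S$, this is a centered Gaussian with variance $(r_j^\pm)^2/2L$, where
$$r_j^\pm=r\big(T(h\pm Z_j)\big)\le\sqrt{G(k_j-3\epsilon)}+o(1).$$
For the minus sign we used $h,Z_j\ge0$. Call $d$ good if $|g_{jd}^\pm|\le r_j^\pm$ and $|x_d^\top(\mu_j-TZ_j)|\le\epsilon$ for all $j$ and both signs.

By (7) and Lemma A.1(b), the set $I$ of all bad coordinates has size $o(s)$. We claim that $\|z'_I\|\to0$. On $S$, this holds because $z'_S$ converges in $H$ to a bounded function. Off $S$, put $r=r(Th)$ and use $(z'_d)^2\le2r^2+2(|z'_d|-r)_+^2$. By (7), the last terms have expected sum $O(s/L)$.

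**Step 2: A cheap dual point.** Define $\tilde z_d=z'_d+\epsilon\operatorname{sgn}(\hat\beta_d)\mathbf 1_{d\notin S}$ on good coordinates, and $\tilde z_d=0$ on $I$. We show that $P(\tilde z)\to0$.

The good active coordinates contribute at most $e^{-\eta L+o(L)}$. A good inactive coordinate satisfies
$$c_d\cosh(L\tilde z_d)\le\sum_{j,\pm}e^{L(|g_{jd}^\pm|+2\epsilon-k_j+o(1))}\,\mathbf 1\{|g^\pm_{jd}|\le r_j^\pm\}.$$
Write $g^\pm_{jd}=r_j^\pm\theta$, where $\theta$ has density $\sqrt{L/\pi}\,e^{-L\theta^2}$. By (3),
$$\mathbb E\big[e^{L|g^\pm_{jd}|}\mathbf 1\{|g^\pm_{jd}|\le r_j^\pm\}\mid X_S\big]\le2\sqrt L\max_{0\le\theta\le1}e^{L(r_j^\pm\theta-\theta^2)}\le e^{L(k_j-1-3\epsilon+o(1))}.$$
There are at most $se^L$ inactive coordinates. Their contribution to $P(\tilde z)$ is therefore bounded by a variable of conditional mean $e^{-\epsilon L+o(L)}$. Markov's inequality gives $P(\tilde z)\to0$.

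**Step 3: Duality.** Since $X\hat\beta=y$,
$$\langle Th,y\rangle+\epsilon\|\hat\beta_{S^c}\|_1\le\langle\tilde z,\hat\beta\rangle+\big(\|z'_I\|+\epsilon\sqrt{|I|/s}\big)\|\hat\beta\|\le Q(\hat\beta)+o(1)(1+\|\hat\beta\|).$$
Lemma A.1(c) gives $\|\hat\beta\|\le\|\beta^*\|+C\|\hat\beta_{S^c}\|_1$, so the last term can be absorbed. Finally, $\langle Th,y\rangle\to\langle B,h\rangle$. ∎

### B.2 Pretraining

From now on, subscripts 1 and 2 refer to pretraining and fine-tuning.

Suppose $p>1$, possibly infinite. By Lemma B.1(a) and (8),
$$\frac1s\sum_{i\in S}e^{L(|z_{1,i}|-p_s)}\le2LP_1(z_1)+2c_{PT}=O(Lp_s).$$
Since $x_+^2\le2e^x$, it follows that
$$\|(|z_{1,S}|-p_s)_+\|=o(p_s). \tag{10}$$

**Lemma B.3.** *If $1<p<\infty$, then $\|\nu_1-T\zeta\|\to0$. In particular, $z_{1,S}\to\zeta$ in $H$.*

*Proof.* Lemma B.1(a) and (4) give $\|\nu_1\|^2\le\|\zeta\|^2+o(1)$.

Apply Lemma B.2 with the single term $(\mu,Z,k)=(0,0,p)$, with $h=(1-\eta)\zeta$, and with $\epsilon$ small in terms of $\eta$. Using (8) and letting $\eta\to0$ gives $\langle B,z_{1,S}-\zeta\rangle\ge-o(1)$.

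Now $B=(t/p)\zeta+(B-t)_+$, and $\zeta=p$ wherever $B>t$. By (10), $\langle(B-t)_+,z_{1,S}-\zeta\rangle\le o(1)$. Therefore $\langle\zeta,z_{1,S}\rangle\ge\|\zeta\|^2-o(1)$, and
$$\|\nu_1-T\zeta\|^2=\|\nu_1\|^2-2\langle z_{1,S},\zeta\rangle+\|T\zeta\|^2\le o(1).\qquad∎$$

Below, $c_d$ denotes the fine-tuning scale (2). Put $\hat W_i=\min(a_s-|z_{1,i}|,\,b_s)$. Then
$$\tfrac12e^{-L\hat W_i}\le c_i\le3e^{-L\hat W_i}. \tag{11}$$

### B.3 Success

Assume (5) and (6). Lemma B.3 gives $\hat W\to W\ge0$ in $H$. By (1), (9) and (11),
$$Q_2(\hat\beta_2)\le Q_2(\beta^*)\le\langle\beta_S^*,\hat W_+\rangle+4\|\beta^*\|^2/L=\langle B,W\rangle+o(1).$$

Apply Lemma B.2 with the two terms $(\mu,Z,k)=(0,0,b)$ and $(\nu_1,\zeta,a)$, and with $h=(1-\eta)W$. The supremum conditions hold because $W\ge a-p>0$. By (6), the norm conditions hold for some $\epsilon>0$ that does not depend on $\eta$. Comparing the two bounds on $Q_2(\hat\beta_2)$ gives
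$$\tfrac\epsilon2\|\hat\beta_{2,S^c}\|_1\le\eta\langle B,W\rangle+o(1).$$
Since $\eta$ is arbitrary, $\|\hat\beta_{2,S^c}\|_1\to0$. Lemma A.1(c), applied to $\hat\beta_2-\beta^*$, gives $\mathcal E\to0$.

### B.4 Failure

Suppose that self-pretraining does not fail. We show that (5) holds and that (6) holds with weak inequalities.

We use only countably many of the estimates above. By a diagonal argument, they all hold with deterministic rates on events $\Omega_s$ of probability tending to one. Since the method does not fail, $\liminf_s\inf_{\Omega_s}\mathcal E=0$. We may therefore argue along a deterministic subsequence of designs for which the estimates hold and $\mathcal E\to0$. Along it, $\hat\beta_{2,S}\to B$, so
$$\hat\beta_{2,i}\ge1/L\quad\text{and}\quad z_{2,i}\ge L^{-1}\log(1/c_i)-o(1)\quad\text{for most }i\in S. \tag{12}$$

Put $c_0=2\rho^{a_s}+\rho^{b_s}=\rho^{m_s}$, so that $m_s\to m=\min(a,b)$. From (2),
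$$c_0\le c_d\le\min\big(c_0e^{L|z_{1,d}|},\ c_0+(1+\lambda_{PT})|\hat\beta_{1,d}|\big). \tag{13}$$

Pretraining always misses part of the support. Precisely, there are a constant $\epsilon\in(0,\frac12]$ and a set $M\subset S$ with $|M|\ge\epsilon s$ on which
$$2|\hat\beta_{1,i}|\le\rho^\epsilon,\qquad\text{and, if }p>1,\quad|z_{1,i}|\le(1-\epsilon)p_s. \tag{14}$$
For $p\le1$ this follows from Lemma B.1(b). For $p>1$, Lemma B.1(a) gives $\|z_{1,S}\|^2\le(n+o(1))p_s^2$. Since $n<1$, Markov's inequality gives the second bound, which implies the first.

The following four cases are exhaustive.

**Case 1: $m\le1$.** On $M$, (13) and (14) give $c_i\le c_0+\rho^\epsilon$. By Lemma B.1(b), $|\hat\beta_{2,i}|\le\rho^{\epsilon/2}$ for most $i\in M$. This contradicts (12).

**Case 2: $p\le1<m$, or $p<\infty=m$.** Lemma B.1 gives $\|\nu_1\|=o(m_s)$. By (13),
$$c_i\le\rho^{(1-o(1))m_s}\quad\text{for most }i\in S. \tag{15}$$
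Then (12) gives $\|z_{2,S}\|\ge(1-o(1))m_s$. But Lemma B.1(a) gives $\|z_{2,S}\|\le(\sqrt n+o(1))m_s$, a contradiction. This argument rules out (15) whenever $m>1$.

**Case 3: $p=\infty$ and $m>1$.** We first show that the pretrained solution has smaller $\ell_1$ norm than the teacher. Coordinates with $|z_{1,d}|<p_s-2$ have $|\hat\beta_{1,d}|\le\rho^2$. By (8), (10) and (14), there is a constant $\kappa>0$ with
$$(p_s-2)\big(\|\hat\beta_1\|_1-\rho\big)\le\langle z_1,\hat\beta_1\rangle=\langle z_{1,S},\beta_S^*\rangle\le p_s(\mathbb EB-2\kappa).$$
Hence $\|\hat\beta_1\|_1\le\mathbb EB-\kappa$ eventually.

Write $1+\lambda_{PT}=\rho^{\Delta_s}$, so that $\Delta_s\ge-(\log2)/L$. Most $i\in S$ have $|\hat\beta_{1,i}|\le L$, and thus $c_i\le\rho^{m_s}+L\rho^{\Delta_s}$. If $\Delta_s\ge m_s$ infinitely often, we obtain (15), which is impossible. So $\Delta_s<m_s$ eventually, and $c_i\le2L\rho^{\Delta_s}$ for most $i\in S$.

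On the other hand, (2) gives $c_d\ge\rho^{\Delta_s}|\hat\beta_{1,d}|$ for every $d$. The vector $\hat\beta_1$ is feasible for fine-tuning, so (9) and (12) yield
$$(\Delta_s-o(1))(\mathbb EB-o(1))\le Q_2(\hat\beta_2)\le Q_2(\hat\beta_1)\le(\Delta_s+o(1))(\mathbb EB-\kappa).$$
This forces $\Delta_s\to0$ and $Q_2(\hat\beta_2)\to0$. However, $c_i\le2\rho^\epsilon$ on $M$, so (9) and (12) give $Q_2(\hat\beta_2)\ge\epsilon\int_0^\epsilon B-o(1)$. This is a contradiction.

**Case 4: $1<p<\infty$ and $1<m<\infty$.** Lemma B.1(a) gives $\|\nu_2\|=O(1)$. If $b<\infty$, the same lemma applied to the bound $c_d\ge\gamma_{FT}^2$ gives $\|\nu_2\|^2\le nG(b)+o(1)$.

Next, by (2),
$$\frac1s\sum_dc_d\le2LP_1(z_1)+\frac{4c_{PT}+\gamma_{FT}^2}\rho=O(L).$$
Therefore
$$\frac1{4s}\sum_de^{L(z_{1,d}+z_{2,d}-a_s)}\le\frac1s\sum_dc_d\cosh(Lz_{2,d})=LP_2(z_2)+O(L)=O(L).$$
If $a<\infty$, Lemma A.1(d) now gives $\theta\,r(\nu_1+\nu_2)\le a-1+\theta^2+o(1)$ for every $\theta\in(0,1)$. By (3), $\|\nu_1+\nu_2\|^2\le nG(a)+o(1)$.

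By (11) and (12), $z_{2,i}\ge\hat W_i-o(1)$ for most $i\in S$. By Lemma B.3, $z_{1,S}\to\zeta$ and $\hat W\to W\ge0$ in measure. Fatou's lemma and Lemma A.1(a) give
$$\mathbb EW^2\le nG(b)\ \text{ if }b<\infty,\qquad\mathbb E(W+\zeta)^2\le nG(a)\ \text{ if }a<\infty. \tag{16}$$

It remains to deduce (5). We have $b\ge m>1$. Recall that $nG(k)<k^2$, so the event $\zeta<p$ has positive probability.

- If $b\ge a$, then $W+\zeta=a$. If $b\le a-p$, then $W=b$. Both contradict (16), so $a-p<b<a<\infty$.
- If $a=p$, then $W>0$ wherever $\zeta<p$. Thus $\mathbb E(W+\zeta)^2>\mathbb E\zeta^2=nG(a)$, contradicting (16).
- Since $(b+\zeta)/a>(a-p+\zeta)/a\ge\zeta/p$, we have $(W+\zeta)/a\ge\zeta/p$, with strict inequality wherever $\zeta<p$. If $p\ge2$, this gives $\mathbb E(W+\zeta)^2>na^2$, contradicting (16).

This completes the proof of Theorem 4.2. ∎

## Appendix C: Analysis of the Phase Diagram

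### C.1 Proof of Corollary 5.1

If $B$ is constant, so is $\zeta$. Then $W=b$ or $W+\zeta=a$ identically, and one inequality in (6) is strictly reversed.

Otherwise choose $t$ so that $\xi=\min(B/t,1)$ is not constant. For $n\in(\mathbb E\xi^2,1)$, choose $p\in(1,2)$ with $nG(p)/p^2=\mathbb E\xi^2$. Then $\zeta=p\xi$. For $\tau\in(0,1)$, set $b=2$ and $a=2+p\tau$. Condition (5) holds, and (6) becomes
$$\mathbb E\big(1-\tfrac p2(\xi-\tau)_+\big)^2<n,\qquad\mathbb E\big(1-\tfrac pa(\tau-\xi)_+\big)^2<n. \tag{17}$$

Take $\tau=\mathbb E\xi$, and let $\kappa=\mathbb E(\xi-\tau)_+=\mathbb E(\tau-\xi)_+>0$. Both quantities being squared lie in $[0,1]$, and both $p/2$ and $p/a$ are at least $1/3$. So both expectations in (17) are at most $1-\kappa/3$. Also $\mathbb E\xi^2\le\tau\le1-\kappa$. We may therefore take $n_0=1-\kappa/3$.

For $B=|g|$ with $g$ standard normal, take $t=1$, $\tau=0.7$ and $n=0.87$. Gaussian integration gives, to four decimals,
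$$\mathbb E\xi^2=0.5161,\quad p=1.2211,\quad\mathbb E(\xi-\tau)_+=0.1191,\quad\mathbb E(\tau-\xi)_+=0.1879.$$
Use $(\xi-\tau)_+^2\le0.3(\xi-\tau)_+$ and $(\tau-\xi)_+^2\le0.7(\tau-\xi)_+$. The expectations in (17) are then less than $0.869$ and $0.864$. ∎

### C.2 Proof of Theorem 5.2

For $\sigma\in(0,1)$, put $\bar p=2/(1+\sigma)$ and
$$F(A)=(1-\sigma^2)(A-\bar p)_+^2+\sigma^2A^2.$$
We claim that for all $A>0$,
$$4+F(A)\ge4AK(\sigma),\qquad\text{with equality at }A=2\sqrt{\bar p}. \tag{18}$$
For $A\ge\bar p$, the left side equals $A^2-4(1-\sigma)A+4\bar p$, and (18) is the AM–GM inequality. On $(0,\bar p]$, the ratio $(4+F(A))/A=4/A+\sigma^2A$ is decreasing, so (18) holds there too.

**Lower bound.** Suppose that self-pretraining does not fail. Then (5) and (16) hold. Put $Y=\min(\zeta/(a-b),1)^2$ and $f=\mathbb EY$. Checking the cases $\zeta\le a-b$ and $\zeta>a-b$ separately gives
$$\zeta^2\le p^2Y,\qquad W^2\ge Y(a-p)^2+(1-Y)b^2,\qquad(W+\zeta)^2\ge Ya^2+(1-Y)b^2.$$

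The last inequality and (16) imply $0<f<n$. Define $\sigma\in(0,1)$ and $\omega>0$ by $f=n(1-\sigma^2)$ and $1-f=n\omega$. Then $1/n=1-\sigma^2+\omega$. Taking expectations of the three inequalities, and using (4) and (16), gives
$$p\le\bar p,\qquad(1-\sigma^2)(a-p)^2+\omega b^2\le G(b),\qquad\omega b^2\le\sigma^2a^2.$$
For the first, we used $G(p)/p^2=1-(2/p-1)^2$ and $p<2$.

Let $A=b\sqrt\omega/\sigma$. Then $A\le a$, so $F(A)\le G(b)$.

- If $b\le2$, then $4+F(A)\le4b$, and (18) gives $AK(\sigma)\le b$.
- If $b>2$, then $F(2A/b)\le(2/b)^2F(A)\le4$, and (18) at $2A/b$ gives the same conclusion.

Thus $\omega\le\sigma^2/K(\sigma)^2$, and $n\ge n_\dagger$.

**Sharpness.** Let $\sigma$ attain the maximum defining $n_\dagger$. The bracket equals $1$ at both endpoints and exceeds $1$ at $\sigma=\frac12$. So $\sigma\in(0,1)$ and $K(\sigma)<1$. Set
$$p=\bar p,\qquad a=2\sqrt p>2,\qquad b=aK(\sigma).$$
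Equality in (18) gives $F(a)=4(b-1)$, so $b>1$. Also $0<a-p<1$ and $b<a$. Hence (5) holds.

Fix $n\in(n_\dagger,1)$, and define $f=n(1-\sigma^2)$ and $\omega=(1-f)/n$. Then $\omega b^2<\sigma^2a^2$. Consider first a variable $\zeta$ equal to $p$ with probability $f$ and to $0$ otherwise. It satisfies (4), and
$$\frac{\mathbb EW^2}n=(1-\sigma^2)(a-p)^2+\omega b^2<F(a)\le G(b),$$
$$\frac{\mathbb E(W+\zeta)^2}n=(1-\sigma^2)a^2+\omega b^2<G(a).$$

Finally, let $B$ take the values $1$ and $\epsilon$, with probabilities chosen so that $\mathbb EB^2=f$. Then $t=1$ and $\zeta=pB$. By continuity, both strict inequalities persist for small $\epsilon>0$, and Theorem 4.2 gives success. ∎
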